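# Coherent interpolation of parametrized quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametrized quantum state that is sparse in an orthonormal function basis is a signed linear combination of its values at a few parameters. Tomography forms this combination from classical estimates, at a cost that grows with the Hilbert space dimension. We ask whether it can be formed from the states themselves: copies are stored at random parameter values, the source is removed, and the state must then be prepared at a newly announced value. For sparsity $s$, target rank $r$ and small constant error, we show that the worst-case number of copies is $\tilde\Theta(sr^2)$, whatever the ambient dimension. The lower bound holds once $s$ exceeds a multiple of $\log^2 r$, and it allows adaptive sampling. Pure states are prepared to error $\epsilon$ from $O(s/\epsilon+s\operatorname{polylog}s)$ copies. The algorithm is gate efficient. It collects the support of the target in a Fermi sea of stored copies, and it applies to any signed mixture that is close to a low-rank state. An unknown sparse support can also be identified at dimension-independent cost.

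---

A device that prepares quantum states usually has adjustable settings, such as an evolution time or the angles of a circuit. It then defines a *parametrized quantum state* $\rho(\cdot)$. Schreiber, Eisert and Meyer [1] showed how to perform tomography of such a family when only $s$ basis functions contribute to it. They estimate the state at $\tilde O(s)$ random parameter values $x_i$ and predict it elsewhere by a linear formula,
$$\hat\rho(x)=\sum_i m_i(x)\,\hat\rho(x_i).\tag{1}$$

In this work, we ask whether Eq. (1) can be applied to the states themselves. Suppose that copies of $\rho(x_i)$ are kept in a quantum memory and the device is switched off. How many are needed to hand over a physical copy of $\rho(x)$, for a value $x$ announced only afterwards?

The obvious strategies fail. The weights $m_i(x)$ have both signs, so they cannot serve as mixing probabilities. Measuring the copies and preparing an estimate takes $\Omega(d)$ copies in dimension $d$, even for a constant pure state [2]. Returning the nearest stored copy does not work either, since typical overlaps with the target can be as small as $s^{-1/2}$.

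Our first result is that $\tilde O(sr^2)$ copies suffice at constant error, where $r$ is the rank of the requested state. The dimension does not enter, and the stored states may have any rank. Our second result is a lower bound of $\Omega(sr^2/\log r)$, so both exponents are optimal. Our third result removes the need to know which basis functions contribute.

The algorithm holds some of the copies in an antisymmetric state. Fresh copies insert particles and exert a mean field close to $\rho(x)$, while a slow leak removes the particles on which this field vanishes. In the end few particles remain, and the support of $\rho(x)$ is filled. The exclusion principle makes this filling uniform, however unevenly the support was represented among the samples. A simple filter then restores the correct eigenvalues.

We know of no earlier treatment of this task. Ref. [1] and later work on compressed sensing with shadows [3] produce classical output. The closest tool is density matrix exponentiation [4], which Kimmel et al. [5] extended to signed combinations of states. It lets one test candidates against a pure target. However, each test uses order $s$ copies and order $\sqrt s$ candidates may be needed, which gives $s^{3/2}$. The emulator of Marvian and Lloyd [6] is dimension independent, but it assumes input–output pairs related by a unitary, needs a nearly pure sample, and depends on a spectral gap. Other advantages of quantum over classical output are established in Ref. [7]. Finally, Bene Watts et al. [8] grow the Slater determinant of the support of one unknown state by repeated antisymmetrization. Our insertion step is a weighted form of that idea. The new difficulty is that our target is never sampled, and its support emerges only through cancellation.

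Section I defines the task, and Section II introduces two operations on antisymmetric registers. Section III gives the algorithm for signed mixtures. Section IV derives the upper and lower bounds, and Section V treats unknown supports. Applications, open questions and conclusions follow in Sections VI–VIII.

## I. Parametrized quantum states

We adopt the setting of Ref. [1]. Let $\mu$ be a probability measure on a parameter space $\mathcal X$. Let $\{\varphi_k\}_{k\in\Lambda}$ be $D$ functions that are orthonormal in $L^2(\mu)$ and satisfy $|\varphi_k(x)|\le K$ for all $x$. We consider states on $\mathcal H=\mathbb C^d$ of the form
$$\rho(x)=\sum_{k\in\Lambda}\alpha_k\varphi_k(x),\qquad \alpha_k=\mathbb E_{y\sim\mu}\big[\overline{\varphi_k(y)}\,\rho(y)\big].$$
The partial sum over $S\subseteq\Lambda$ is denoted $\rho_S(x)$, and the state is *supported on* $S$ if $\rho=\rho_S$. A *sample* is a known value $y\sim\mu$ together with one copy of $\rho(y)$.

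**Definition 1 (Coherent interpolation).** An interpolation scheme receives $N$ copies $\rho(x_1),\dots,\rho(x_N)$ at classical parameter values, which it may choose adaptively. It is then given $x$ and outputs one quantum system. We write $\tilde\rho(x)$ for the output state, averaged over all randomness including the $x_i$. The error at $x$ is $\|\tilde\rho(x)-\rho(x)\|_1$.

Our algorithms use only independent samples. Throughout, $\|\cdot\|_1$ and $\|\cdot\|_2$ are Schatten norms, and $\|\cdot\|$ is the operator or vector norm. Implied constants are absolute, and $O_1(a)$ denotes an operator of trace norm $O(a)$. For an $L$-Lipschitz function $\phi$ and Hermitian $H,H'$, expanding in the two eigenbases gives
$$\|\phi(H)-\phi(H')\|_2\le L\|H-H'\|_2.\tag{2}$$

## II. Antisymmetric registers

A *register* consists of a system and a flag qubit, with Hilbert space $\mathfrak h=\mathcal H\otimes\mathbb C^2$. On the flag, let $P=|1\rangle\langle1|$ and let $\mathsf X$ be the bit flip. The algorithm holds a classically known number of registers in an antisymmetric state. We regard this as a state on the fermionic Fock space over $\mathfrak h$.

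Let $a^\dagger(f)$ be the creation operator of $f\in\mathfrak h$. The one-body observable associated with an operator $Z$ on $\mathfrak h$ is $\mathrm d\Gamma(Z)=\sum_{b,c}Z_{bc}a_b^\dagger a_c$, and $\hat n=\mathrm d\Gamma(\mathbb 1)$ counts the registers. A subnormalized state $\Phi$ has a *particle matrix* $\gamma$ and a *hole matrix* $h$, defined by
$$\operatorname{Tr}[Z\gamma]=\operatorname{Tr}[\mathrm d\Gamma(Z)\Phi],\qquad h=(\operatorname{Tr}\Phi)\mathbb 1-\gamma .$$
The exclusion principle gives $0\le\gamma\le\mathbb 1$ and $0\le h\le\mathbb 1$. We need two operations.

**Collision.** Define $\mathsf C(f\otimes\Psi)=a^\dagger(f)\Psi$, so that $\mathsf C\mathsf C^\dagger=\hat n$. Let $M>0$ and $\beta\in\mathbb C$ satisfy $2\operatorname{Re}\beta=M|\beta|^2$, and suppose that at most $M-1$ registers are present. Attach a new register in the state $\rho\otimes P$ and apply the instrument
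$$L_0=\mathbb 1-\beta\,\mathsf C^\dagger\mathsf C,\qquad L_1=|\beta|\,(M-\hat n)^{1/2}\,\mathsf C .$$
The condition on $\beta$ gives $L_0^\dagger L_0+L_1^\dagger L_1=\mathbb 1$. After outcome 0 we discard the attached register. After outcome 1 it has joined the others.

**Leak.** Let $R$ be a contraction on the flag. Apply the instrument $\{R^\dagger,(\mathbb 1-RR^\dagger)^{1/2}\}$ to every register and discard those with the second outcome. The remaining registers are still antisymmetric.

With $m$ registers present, $\mathsf C$ is $\sqrt{m+1}$ times the antisymmetrizer. A collision therefore consists of a coherent test for antisymmetry, a controlled rotation of an ancilla, the inverse test and a measurement of the ancilla. The test takes $O(m^2)$ controlled swaps, by the method of Ref. [9].

**Lemma 2 (One-body evolution).** *A leak maps $\gamma$ to $R^\dagger\gamma R$. A collision maps $h$ to*
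$$h-\bar\beta(\rho\otimes P)h-\beta h(\rho\otimes P)+E,\qquad 0\le E\le|\beta|^2\mathbb 1 .$$

*Proof.* The first claim holds because $\gamma$ is the sum of the one-register marginals. For the second, linearity lets us assume $\rho\otimes P=|f\rangle\langle f|$. Write $a=a(f)$ and $O=\mathrm d\Gamma(Z)$ with $Z$ Hermitian. Since $\sum_b a_b^\dagger Oa_b=(\hat n-1)O$, the adjoint of the collision maps $O$ to
$$O-\bar\beta\,aa^\dagger O-\beta\,Oaa^\dagger+|\beta|^2a\big[(\hat n-1)+(M-\hat n)\big]Oa^\dagger .$$
Using $M|\beta|^2=\beta+\bar\beta$, this equals
$$O+\bar\beta\,a[O,a^\dagger]+\beta\,[a,O]a^\dagger-|\beta|^2aOa^\dagger .$$
Now $a[O,a^\dagger]=a\,a^\dagger(Zf)=\langle f|Z|f\rangle-\mathrm d\Gamma(Z|f\rangle\langle f|)$, whose expectation is $\operatorname{Tr}[Z|f\rangle\langle f|h]$. The third term is the adjoint of the second. The last term defines $E$ through $\operatorname{Tr}[ZE]=|\beta|^2\operatorname{Tr}[aOa^\dagger\Phi]$. If $Z$ is a rank-one projector, then $0\le O\le\mathbb 1$, which gives the bounds on $E$. ∎

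The error $E$ does not grow with the number of registers. One sample can thus act on all candidates at once, which is how we avoid paying for each of them separately.

## III. Preparation of signed mixtures

We first solve a more general problem. We are given a real function $w$ with $\mathbb E\,w(y)^2\le V$, where $V\ge1$, and we put
$$H=\mathbb E_{y\sim\mu}[w(y)\rho(y)] .$$
For $0<\epsilon\le1/3$, we are promised that some state $\sigma$ of rank at most $r$ satisfies
$$\|H-\sigma\|_2\le\eta:=\epsilon^{3/2}/\sqrt r .\tag{3}$$
The goal is to prepare $\sigma$.

### Algorithm

Set $\delta=\epsilon/(20\ln(Vr/\epsilon))\le 1/60$ and $\ell=\ln(r/\epsilon^2)$, so that $\delta\ell\le\epsilon/10$. Each attempt uses a scale $t\in[\epsilon,r/\epsilon]$ and addresses the eigenvalues of $\sigma$ near $1/t$. Its parameters are
$$g=\frac{\delta^2}{t},\qquad \kappa=\delta g,\qquad T=\frac t{\delta^4},\qquad n=\Big\lceil\frac{VT^2}{\delta^3}\Big\rceil,\qquad \tau=\frac Tn .$$
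In particular, $\kappa T=1/\delta$ and $\delta^3/2\le V\tau T\le\delta^3$. The leak is
$$R=e^{-\tau G},\qquad G=\begin{pmatrix}0&g\\-g&\kappa\end{pmatrix},$$
which is a contraction because $G+G^\dagger=2\kappa P$. With $\theta\in[0,T]$ denoting the remaining time, define
$$M(\theta)=Te^{\kappa\theta},\qquad z(\theta)=\tau M(\theta)/2 .$$
A subscript $j$ means evaluation at $\theta=j\tau$.

> **Algorithm 1 (Preparation of a signed mixture).** Make up to $\lceil\delta^{-5}\rceil$ independent attempts. If all are abandoned, output any state.
>
> 1. *Scale.* Draw $t\in[\epsilon,r/\epsilon]$ with density $1/(\ell t)$.
> 2. *Filling.* Start with no registers. For $j=n,\dots,1$, collide a fresh sample using $M=M_j$ and
> $$\beta=\tau\,\frac{iw(y)}{1+iz_jw(y)},$$
> and then apply the leak. If more than $M_{j-1}/2$ registers remain, declare an *overflow* and abandon the attempt.
> 3. *Selection.* Choose at most one register, each with probability $1/T$, and measure its flag. Abandon the attempt unless a register is chosen and its flag is 0.
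> 4. *Filter.* For each of $n$ fresh samples, apply $\exp(-i\frac tnw(y)\,\mathrm{SWAP}\otimes\mathsf X)$ to the sample and the register, and discard the sample. Measure the flag. If it is 1, output the system and stop. Otherwise abandon the attempt.

The collisions are well defined, since $2\operatorname{Re}\beta=M_j|\beta|^2$ and at most $M_j/2\le M_j-1$ registers are present.

### Error analysis

Let $\gamma_j$ and $h_j$ describe the subnormalized state with $j$ collisions remaining and no overflow so far. The relevant operator is
$$A(\theta)=\mathbb E\Big[\frac{iw}{1+izw}\,\rho(y)\Big],\qquad B:=\frac{A+A^\dagger}2=\mathbb E\Big[\frac{zw^2}{1+z^2w^2}\,\rho(y)\Big]\ge0 .$$
Write $\tilde A=A\otimes P$. Averaging Lemma 2 over the fresh sample shows that collision $j$ acts as
$$h\mapsto h-\tau(\tilde A_j^\dagger h+h\tilde A_j)+E,\qquad0\le E\le V\tau^2\mathbb 1 .\tag{4}$$
Directly from the definition,
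$$\|A\|\le\min(\sqrt V,1/z),\qquad\|A-iH\|_1\le zV .\tag{5}$$
The derivative is $\dot A=\kappa\,\mathbb E[zw^2(1+izw)^{-2}\rho(y)]$. Its coefficients have exactly $\kappa$ times the modulus of those of $B$, so the Cauchy–Schwarz inequality gives
$$|\langle\xi|\dot A|\xi'\rangle|\le\kappa\,\|B^{1/2}\xi\|\,\|B^{1/2}\xi'\| .\tag{6}$$
This inequality drives the analysis. The mean field changes only in directions in which particles are being inserted.

Let $\gamma_*=\langle0|\gamma_0|0\rangle$ and $h_*=\langle0|h_0|0\rangle$ be the flag-0 blocks at the end of the filling. We first show that few holes remain in the range of $A_0$.

**Lemma 3 (Filling).** *For every $\xi\in\mathcal H$,*
$$\|h_*^{1/2}A_0\xi\|=O(\sqrt\delta)\,m,\qquad m:=\|A_0\xi\|+\frac\delta t\|\xi\| .$$

*Proof.* We follow one mode backwards through the algorithm. Let $f=v\otimes|0\rangle+u\otimes|1\rangle$ solve $\dot f=-(G+\tilde A)f$, that is,
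$$\dot v=-gu,\qquad\dot u=gv-(\kappa+A)u,\tag{7}$$
with $v(0)=A_0\xi$ and $u(0)=g\xi$. Note that $g\|\xi\|\le\delta m$ and $\|f(0)\|\le m$. We have
$$\frac{d}{d\theta}\|f\|^2=-2\kappa\|u\|^2-2\|B^{1/2}u\|^2 .$$
Hence $\|f\|\le m$ throughout, and $\int_0^T\|B^{1/2}u\|^2\,d\theta\le m^2/2$.

Differentiating the equation gives $\ddot f=-(G+\tilde A)\dot f-(\dot A\otimes P)f$. By Eq. (6),
$$\frac d{d\theta}\|\dot f\|^2\le-2\|B^{1/2}\dot u\|^2+2\kappa\|B^{1/2}\dot u\|\,\|B^{1/2}u\|\le\frac{\kappa^2}2\|B^{1/2}u\|^2 .$$
Initially $\dot v=-g^2\xi$ and $\dot u=-\kappa g\xi$. Therefore
$$\|\dot f\|^2\le2(g\delta m)^2+\kappa^2m^2/4=\big(\tfrac32g\delta m\big)^2$$
at all times. The first equation in (7) now gives $\|u\|\le\frac32\delta m$.

At the other end of the interval,
$$g\,z(T)\ge\frac{\delta^5e^{1/\delta}}{4Vt}\ge1,$$
because $e^{1/(2\delta)}$ exceeds both $Vr/\epsilon$ and $4\delta^{-5}$. Thus $\|A(T)\|\le g$ by Eq. (5). The second equation in (7) then gives $\|v(T)\|=O(\delta m)$, and so $\|f(T)\|=O(\delta m)$.

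It remains to relate $f$ to the algorithm. A leak maps $h$ to at most $R^\dagger hR+\mathbb 1-R^\dagger R$. Removing the overflow branch subtracts a positive hole matrix. Together with Eq. (4), this yields
$$h_{j-1}\le R^\dagger(\mathbb 1-\tau\tilde A_j)^\dagger h_j(\mathbb 1-\tau\tilde A_j)R+(\mathbb 1-R^\dagger R)+V\tau^2\mathbb 1 .$$
The operators $G$, $A$ and $\dot A$ have norm at most $\sqrt V$. By Taylor's theorem, $(\mathbb 1-\tau\tilde A_j)Rf_{j-1}$ therefore differs from $f_j$ by $O(V\tau^2m)$. Since $\|h_j\|\le1$,
$$\langle f_{j-1}|h_{j-1}|f_{j-1}\rangle\le\langle f_j|h_j|f_j\rangle+2\kappa\tau\|u_{j-1}\|^2+O(V\tau^2m^2).$$
Summing over $j$, we obtain
$$\langle f_0|h_0|f_0\rangle\le\|f(T)\|^2+O(\kappa T\delta^2m^2)+O(V\tau Tm^2)=O(\delta m^2).$$
Finally, $f_0$ differs from $A_0\xi\otimes|0\rangle$ by at most $\delta m$. ∎

The next two lemmas show that the registers rarely overflow and that the filling covers what the filter needs. They are proved in Appendices A and B.

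**Lemma 4 (Overflow).** *The probability of an overflow is $q=O(\delta+\eta\sqrt t)$.*

**Lemma 5 (Filtered particle matrix).** *We have*
$$\sin(tH)\,\gamma_*\sin(tH)=\sin^2(t\sigma)+O_1\big(t(\delta+\eta\sqrt t)\big).$$

These lemmas give the guarantee for the whole algorithm.

**Theorem 6 (Preparation of signed mixtures).** *Under the promise (3), Algorithm 1 outputs a state within $O(\epsilon)$ of $\sigma$ in trace norm. It uses*
$$N=O(Vr^2\delta^{-18})=Vr^2\operatorname{poly}\big(\log(2Vr),1/\epsilon\big)$$
*samples and $\operatorname{poly}(N)\log d$ one- and two-qubit gates.*

*Proof.* We may assume that $\epsilon$ is below a small absolute constant. The filter is density matrix exponentiation [4, 5]. With $n'$ samples, one step averaged over $y$ is
$$\omega\mapsto\omega-\frac{it}{n'}[H\otimes\mathsf X,\omega],$$
up to a Taylor remainder of diamond norm $O(Vt^2/n'^2)$. The same holds for one step of the exact evolution, since $\|H\|\le\sqrt V$. The accepting branch of the filter therefore implements
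$$\omega\mapsto\sin(tH)\,\omega\sin(tH)\quad\text{up to error }O(Vt^2/n').\tag{8}$$
For $n'=n$ this error is $O(\delta^{11})$.

The selection produces the subnormalized state $\gamma_*/T=\delta^4\gamma_*/t$. By Lemma 5, one attempt outputs the subnormalized state
$$\frac{\delta^4}\ell\left[\int_\epsilon^{r/\epsilon}\frac{\sin^2(t\sigma)}{t^2}\,dt+O_1\big(\delta\ell+\eta\sqrt{r/\epsilon}\big)\right].$$
The error term is $O_1(\epsilon)$. For $\lambda\ge0$ we have $\int_0^\infty t^{-2}\sin^2(t\lambda)\,dt=\pi\lambda/2$. The omitted range $t<\epsilon$ has trace at most $\epsilon\operatorname{Tr}\sigma^2\le\epsilon$. The omitted range $t>r/\epsilon$ has trace at most $r\cdot\epsilon/r$. The bracket is therefore $\frac\pi2\sigma+O_1(\epsilon)$.

An attempt thus succeeds with probability at least $\delta^4/\ell$, and its normalized output is $\sigma+O_1(\epsilon)$. All attempts fail with probability at most $e^{-1/(\delta\ell)}\le\epsilon$. Each uses $2n=O(Vr^2\epsilon^{-2}\delta^{-11})$ samples, which gives the stated total. At most $n$ registers are ever held, so the gate count follows from Section II. ∎

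We have not optimized the power of $\delta$, and we make no claim that it is tight.

### Pure states

A pure target can be verified, which improves the dependence on the error.

**Corollary 7 (Pure targets).** *If $H=\sigma$ is pure, then $O(V/\epsilon+V\operatorname{polylog}(2V))$ samples suffice for error $\epsilon$.*

*Proof.* Use rounds $j=1,\dots,\lceil\log_2(1/\epsilon)\rceil$. In each, prepare a candidate with fidelity at least $7/8$ by Theorem 6. Pass it through the filter with $t=\pi/2$, for which $\sin(tH)=\sigma$. By Eq. (8), the filter has error $e_j=2^j\epsilon/16\le1/8$ if it uses $O(V/e_j)$ samples. Output the first accepted candidate.

Round $j$ is reached with probability at most $4^{1-j}$, and its accepted state is a multiple of $\sigma$ up to error $e_j$. The total error, including the event that all rounds reject, is $O(\epsilon)$. The filters use $O(V/\epsilon)$ samples. The candidates use $O(V\log^{18}(2V)\log(1/\epsilon))$ samples, which is within the stated bound. ∎

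## IV. Interpolation of parametrized quantum states

We now return to Eq. (1).

**Theorem 8 (Sample complexity bound).** *Let $\rho(\cdot)$ be supported on a known set $S$ of size $s$. From*
$$N=K^2s\,r^2\operatorname{poly}\big(\log(2Ksr),1/\epsilon\big)$$
*samples, one can prepare $\rho(x)$ to error $\epsilon$ for any announced $x$ with $\operatorname{rank}\rho(x)\le r$. If $\rho(x)$ is pure, then $O\big(K^2s\,[1/\epsilon+\operatorname{polylog}(2Ks)]\big)$ samples suffice. In both cases the gate count is $\operatorname{poly}(N)\log d$.*

*Proof.* Store the samples unmeasured. Once $x$ is announced, set
$$w(y)=\operatorname{Re}\sum_{k\in S}\varphi_k(x)\overline{\varphi_k(y)} .\tag{9}$$
Orthonormality gives $\mathbb E\,w^2\le\sum_{k\in S}|\varphi_k(x)|^2\le K^2s$. The operator $H$ is the Hermitian part of $\rho_S(x)$, which here equals $\rho(x)$. Apply Theorem 6 or Corollary 7, rescaling $\epsilon$ by a constant. ∎

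For a general support, neither the factor $s$ nor the factor $r^2$ can be avoided. Recall that the Walsh functions are the monomials on a Boolean cube, for which $K=1$.

**Theorem 9 (Lower bound).** *There is a constant $C$ with the following property. For all $r\ge1$ and $s\ge C\log^2(2r)$, there is a set $S$ of at most $s$ Walsh functions such that any scheme with error at most $2^{-11}$, at every $x$ and for every family of rank at most $r$ supported on $S$, needs*
$$N=\Omega\Big(\frac{s\,r^2}{\log(2r)}\Big)$$
*copies. This holds in dimension $\max(r,2)$ and for adaptively chosen parameter values.*

The proof is in Appendix C. It shows that an accurate output must depend coherently on many stored copies, while one system can carry only a bounded amount of such dependence.

Theorems 8 and 9 determine the worst-case cost at constant error up to logarithms. Particular supports can be easier. For a contiguous band of Fourier modes in one variable, for example, a nearby stored copy is already a good answer.

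## V. Identification of a sparse support

Suppose now that $S$ is unknown and the state is only approximately sparse. As in Ref. [1], we rank coefficients by their Hilbert–Schmidt norms and write $p_k=\|\alpha_k\|_2^2$. We estimate these with swap statistics of the kind used in state certification [10], combined with the following result.

*Dimension-free shadow tomography* ([11, Theorem 1.2]; see also [12]). Given $D\ge2$ known operators $0\le E_k\le\mathbb 1$ on a finite-dimensional space, $O(a^{-2}\log D\log(D/b))$ copies of a state $\omega$ suffice to estimate every $\operatorname{Tr}[E_k\omega]$ to accuracy $a$, with failure probability at most $b$.

**Lemma 10 (Large coefficients).** *For $0<\lambda\le1$, one can use $O(\lambda^{-1}\log D\log(D/\epsilon))$ samples to find a set $\hat S$ that, with probability at least $1-\epsilon$, contains every $k$ with $p_k\ge3\lambda$ and no $k$ with $p_k\le\lambda$.*

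*Proof.* Replace the label $y$ of each sample by $(\phi_k)_{k\in\Lambda}$, where $\phi_k$ is an unbiased random rounding of $\varphi_k(y)$ to a neighboring point of $\mathbb Z+i\mathbb Z$. The labels now form a finite set. Moreover, $\mathbb E|\phi_k|^2\le3/2$ and $\mathbb E[\bar\phi_k\rho(y)]=\alpha_k$. On a block of $m\ge2$ samples, consider the observable
$$U_k=\binom m2^{-1}\sum_{i<j}Z_{ij},\qquad Z_{ij}=\operatorname{Re}\big(\bar\phi_k^{(i)}\phi_k^{(j)}\big)\,\mathrm{SWAP}_{ij}.$$
Its mean is $p_k$. Terms on disjoint pairs are uncorrelated, and $\langle Z_{12}^2\rangle\le9/4$. For overlapping pairs,
$$\langle Z_{12}Z_{13}\rangle=\tfrac14\,\mathbb E\operatorname{Tr}\big[\rho(y)(\phi_k\alpha_k+\bar\phi_k\alpha_k^\dagger)^2\big]\le\tfrac32p_k .$$
Hence $\operatorname{Var}U_k=O(p_k/m+1/m^2)$.

Let $E_k$ be the spectral projector for $U_k\ge2\lambda$, and let $m$ be a sufficiently large multiple of $1/\lambda$. By Chebyshev's inequality, $E_k$ accepts with probability at most $1/4$ if $p_k\le\lambda$, and at least $3/4$ if $p_k\ge3\lambda$. Apply shadow tomography to the blocks with $a=1/5$ and $b=\epsilon$. Keep the indices whose estimates exceed $1/2$. ∎

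**Theorem 11 (Unknown support).** *Suppose that every $\rho(x)$ has rank at most $r$, and that $\sum_{k\notin S}p_k\le\epsilon^4/(4r)$ for some unknown set $S$ of size $s$. Then*
$$K^2s\,r^2\operatorname{poly}\big(\log(2Ksr),1/\epsilon\big)+O\big(sr\epsilon^{-4}\log D\log(D/\epsilon)\big)$$
*samples suffice to achieve $\int\|\tilde\rho(x)-\rho(x)\|_1\,d\mu(x)=O(\epsilon)$.*

*Proof.* Apply Lemma 10 with $\lambda=\epsilon^4/(4rs)$. On success, $\hat S$ has at most $s$ elements outside $S$, so $|\hat S|\le2s$. By Parseval's identity,
$$\int\|\rho(x)-\rho_{\hat S}(x)\|_2^2\,d\mu=\sum_{k\notin\hat S}p_k\le s\lambda+3s\lambda=\frac{\epsilon^4}r .$$
Use the weights (9) for $\hat S$ on fresh samples. By Markov's inequality, the promise (3) holds with $\sigma=\rho(x)$ outside a set of measure $\epsilon$. Apply Theorem 6 with $V=2K^2s$. ∎

Unlike Algorithm 1, this identification step comes with no bound on its gate count.

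## VI. Applications

### Time evolution without the Hamiltonian

Consider a Hamiltonian with integer spectrum in $[0,E_{\max}]$, as in the NMR example of Ref. [1]. Let a pure initial state occupy $m$ unknown energy levels. Its evolution is supported on at most $m^2$ of the $D=2E_{\max}+1$ Fourier modes. By Theorem 11, $\tilde O(m^2\log^2E_{\max})$ copies taken at random times suffice to prepare the state at a time chosen later, with small constant error on average over that time. No access to the Hamiltonian is needed, and the system size enters only through $\log E_{\max}$.

### Quasi-probability decompositions

Probabilistic error cancellation [13] writes an ideal pure state as $\sigma=\sum_iq_i\rho_i$, with preparable states $\rho_i$ and signed weights $q_i$. It recovers expectation values with a variance overhead of $Q^2$, where $Q=\sum_i|q_i|$. Draw $i$ with probability $|q_i|/Q$ and set $w(i)=Q\operatorname{sign}q_i$. Corollary 7 then prepares the state $\sigma$ itself from $O(Q^2[1/\epsilon+\operatorname{polylog}(2Q)])$ copies. If the processing of the copies is noiseless, obtaining the state therefore has the same overhead as estimating one expectation value, up to logarithms.

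## VII. Future directions

The optimal dependence on $\epsilon$ for mixed targets remains open. Lemma 3 controls only one derivative of the mode $f$, and controlling more may reduce the large exponent in Theorem 6. It is also open whether the support can be identified with few gates at the sample cost of Lemma 10. Finally, our lower bound concerns worst-case supports, and it would be useful to know which property of a given set $S$ determines its cost.

## VIII. Conclusions

The interpolation formula for sparse parametrized quantum states can be carried out physically, despite its negative weights. At constant error it costs $\tilde\Theta(sr^2)$ stored copies in the worst case, whereas any scheme with only classical memory pays for the Hilbert space dimension. For pure states, a quantum memory holding nearly one copy per basis function, up to logarithmic factors, can replace the source for one request at any parameter value.

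## Appendix A: Proof of Lemma 4

Let $Y=\mathbb 1+\frac\delta2\mathsf X$ act on the flag, so that $\frac12\le Y\le\frac32$. Direct multiplication gives $GY+YG^\dagger=\kappa Y$, and hence $RYR^\dagger=e^{-\kappa\tau}Y$. A leak therefore multiplies $\operatorname{Tr}[Y\gamma]$ by exactly $M_{j-1}/M_j$.

Put $U_j=\operatorname{Tr}[Y\gamma_j]/M_j$, and let $q_j$ be the probability of an overflow in step $j$. Since $\mathrm d\Gamma(Y)\ge\hat n/2$, the overflow branch carries at least $q_jM_{j-1}/4$ of $\operatorname{Tr}[Y\gamma]$. The term $E$ in Eq. (4) only lowers $\gamma$. Thus
$$U_{j-1}+\frac{q_j}4\le U_j+\frac{\tau}{M_j}\,2\operatorname{Re}\operatorname{Tr}[Yh_j\tilde A_j].$$

Split $A_j=iH+(A_j-iH)$. By Eq. (5), the second part contributes at most $3\tau z_jV/M_j=\frac32V\tau^2$. For the first part, we use that $[P,Y]$ is traceless and has trace norm $\delta$:
$$2\operatorname{Re}\operatorname{Tr}[Yh_j(iH\otimes P)]=-\operatorname{Tr}\big[\gamma_j(H\otimes i[P,Y])\big]\le\delta\big(1+\eta\sqrt{M_j}\big).$$
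In the inequality we wrote $H=\sigma+(H-\sigma)$ and used $\|\gamma_j\|\le1$ and $\|\gamma_j\|_2^2\le\operatorname{Tr}\gamma_j\le M_j$.

Now sum over $j$, using $U_n=0$ and $U_0\ge0$. Bounding the sums by integrals gives
$$\frac q4\le\frac32V\tau T+\frac\delta\kappa\Big(\frac1T+\frac{2\eta}{\sqrt T}\Big)\le\frac32\delta^3+\delta^2+2\eta\sqrt t .\qquad∎$$

## Appendix B: Proof of Lemma 5

Write $W=\sin(tH)$ and $\zeta=\eta\sqrt t\le\epsilon$. Since $\sin^2a\le|a|$, we have $\|\sin(t\sigma)\|_2\le\sqrt t$. Equation (2) gives $\|W-\sin(t\sigma)\|_2\le\zeta\sqrt t$. Consequently,
$$\|W\|_2\le2\sqrt t,\qquad\|W^2-\sin^2(t\sigma)\|_1\le3t\zeta .$$
We also have $W\gamma_*W=(1-q)W^2-Wh_*W$. By Lemma 4, it therefore suffices to prove
$$\|h_*^{1/2}W\|_2=O\big(\sqrt{\delta t}+\zeta\sqrt t\big).\tag{B1}$$

Put $b=\delta/t$, and let $\Pi$ be the spectral projector for $|H|\ge b$. By Eq. (5), the operator $F=A_0-iH$ has trace norm at most $\delta^3$. At most $\delta t$ of its singular values can then exceed $\sqrt\delta\,b$. Hence the range of $\Pi$ has a subspace $\mathcal K$ of codimension at most $\delta t$ on which
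$$\|F\xi\|\le\sqrt\delta\,b\|\xi\|\le\sqrt\delta\,\|H\xi\| .$$
For $\xi\in\mathcal K$, Lemma 3 gives
$$\|h_*^{1/2}H\xi\|\le\|h_*^{1/2}A_0\xi\|+\|F\xi\|=O(\sqrt\delta)\,\|H\xi\| .$$

Let $\Pi'\le\Pi$ be the projector onto $H\mathcal K$. We have shown that $\|h_*^{1/2}\Pi'\|=O(\sqrt\delta)$. Since $H$ is invertible on the range of $\Pi$, the rank of $\Pi-\Pi'$ is at most $\delta t$. Therefore
$$\|h_*^{1/2}W\|_2\le\|h_*^{1/2}\Pi'\|\,\|W\|_2+\|\Pi-\Pi'\|_2+\|(\mathbb 1-\Pi)W\|_2 .$$
The first two terms are $O(\sqrt{\delta t})$. By Eq. (2), the last is at most
$$t\,\|\min(|H|,b)\|_2\le t\big(\|\min(\sigma,b)\|_2+\eta\big)\le t(\sqrt b+\eta)=\sqrt{\delta t}+\zeta\sqrt t .$$
This proves Eq. (B1). ∎

## Appendix C: Proof of Theorem 9

For bounded $r$, it suffices to prove $N=\Omega(s)$. Take all Walsh functions on a cube with between $s/2$ and $s$ points, and let the values $\rho(x)$ be independent random basis states of a qubit. A scheme that samples at most half of the points misses a uniform target with probability at least $1/2$. It then outputs the wrong bit with overall probability at least $1/4$.

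From now on, $d=r$ exceeds a sufficiently large constant. We combine an integration by parts, as in fingerprinting lower bounds [14], with a mutual information bound of the kind used in quantum information causality [15].

**The hard family.** Put $\lambda=64\ln d$ and $\nu=\lceil\lambda^2\rceil\le d$. Let $J=2^m$ be the largest power of two with $J(\nu+1)\le s$, so that $J\nu\ge s/4$. For $x=(a,b)\in\{\pm1\}^m\times\{\pm1\}^\nu$, define
$$\rho(x)=\frac1d\Big(\mathbb 1+\frac{\Gamma(x)}{32}\Big),\qquad\Gamma(a,b)=\frac1{\sqrt\nu}\sum_{l=1}^\nu b_l\Gamma_{a,l},$$
where the $\Gamma_{a,l}$ are traceless and Hermitian. This family is supported on a fixed set of $J(\nu+1)$ Walsh functions.

Let $\{E_e\}$ be an orthonormal basis of the traceless Hermitian matrices. First give all $\Gamma_{a,l}$ independent centered Gaussian coordinates of variance $1/d$ in this basis. A $1/4$-net of the unit sphere with at most $81^d$ points shows that
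$$\mathbb P[\|\Gamma(x)\|>8]\le2\cdot81^de^{-8d}\le4^{-d}.$$
Let $\chi_a=\phi(\max_b\|\Gamma(a,b)\|)$, where $\phi$ equals 1 on $[0,8]$, vanishes beyond 16 and is linear in between. By a union bound, $\chi_a=1$ with probability at least $1-2^{-d}$. Our prior is the Gaussian law reweighted by $\prod_a\chi_a/\mathbb E\chi_a$. Under it, $\|\Gamma(x)\|\le16$ for all $x$, so
$$\rho(x)=\tfrac12\,\mathbb 1/d+\tfrac12\,\rho'(x)\tag{C1}$$
for some state $\rho'(x)$.

Draw the target $x$ uniformly and independently. Under the Gaussian law, $\|\Gamma(x)\|_2^2/d$ concentrates at 1. Its mean under the prior is therefore at least $1/2$ for large $d$. A scheme with error $2^{-11}$ must then satisfy
$$\mathbb E\operatorname{Tr}[\Gamma(x)\tilde\rho(x)]\ge\frac1{64}-16\cdot2^{-11}=\frac1{128}.\tag{C2}$$

**An accurate output depends on the copies.** Fix $x=(a,b)$. Let $\partial_e$ be the derivative in the unit direction that shifts each $\Gamma_{a,l}$ by $b_lE_e/\sqrt\nu$. For $x'=(a',b')$,
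$$\partial_e\rho(x')=\frac{c(x,x')}{32d}E_e,\qquad c(x,x')=\mathbf 1[a=a']\,\frac{b\cdot b'}\nu .$$

Let $\mathcal T_{i,x'}$ be the completely positive map from the $i$-th copy to the output, on the event $x_i=x'$, with all other copies supplied as usual. The value $x_i$ is chosen before that copy arrives, so $\operatorname{Tr}\mathcal T_{i,x'}(\mathbb 1/d)=\mathbb P[x_i=x']$. The output is a sum, over sequences of parameter values, of multilinear functions of the copies. The product rule gives
$$\partial_e\tilde\rho(x)=\frac1{32d}\sum_{i,x'}c(x,x')\,\mathcal T_{i,x'}(E_e).$$

Now replace the $i$-th copy by half of a maximally entangled state $\Omega$, whose other half we call $R_i$. Let $Z_i\in\{0,1\}$ be the result of testing whether the output and $R_i$ are in the state $\Omega$. The acceptance probability is $d^{-2}$ times the trace of the superoperator, so
$$\mathbb P[x_i=x',\,Z_i=1]=\frac1{d^2}\Big(\mathbb P[x_i=x']+\sum_e\operatorname{Tr}[E_e\mathcal T_{i,x'}(E_e)]\Big).$$

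Gaussian integration by parts replaces the factor $\operatorname{Tr}[\Gamma(x)E_e]$ by $d^{-1}\partial_e$. Apply this to $\operatorname{Tr}[\Gamma(x)\tilde\rho(x)]=\sum_e\operatorname{Tr}[\Gamma(x)E_e]\operatorname{Tr}[E_e\tilde\rho(x)]$. The terms in which $\partial_e$ falls on $\chi_a$ add up to the derivative of $\chi_a$ along the matrix $\tilde\rho(x)-\mathbb 1/d$. This matrix has operator norm at most 1, so these terms contribute at most $1/(d\,\mathbb E\chi_a)\le2/d$. Writing $c_i=c(x,x_i)$, we obtain
$$\mathbb E\operatorname{Tr}[\Gamma(x)\tilde\rho(x)]\le\frac1{32}\sum_i\mathbb E\big[c_i(Z_i-d^{-2})\big]+\frac2d .$$
For large $d$, Eq. (C2) therefore implies
$$\sum_{i=1}^N\mathbb E\big[c_i(Z_i-d^{-2})\big]\ge\frac18 .\tag{C3}$$

**The total dependence is bounded.** Fix the matrices $\Gamma_{a,l}$ and the target $x$. By Eq. (C1), we may answer each request by tossing a fair coin. On heads, we supply half of $\Omega$ and keep $R_i$. On tails, we supply $\rho'(x_i)$ and let $R_i$ be maximally mixed. Let $\bar R_i$ consist of $R_i$ and the coin, and let $O$ be the output system.

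The marginal state of $\bar R_i$ is in a product with that of $x_{\le i}\bar R_{<i}$. The chain rule and strong subadditivity give
$$2\ln d\ge I(O:x_1\bar R_1\cdots x_N\bar R_N)\ge\sum_iI(O:\bar R_i\,|\,x_{\le i}\bar R_{<i})\ge\sum_iI(Ox_i:\bar R_i)\ge\frac12\sum_iI_i .$$
Here $I_i$ is $I(Ox_i:R_i)$ conditioned on heads in round $i$, which is exactly the experiment that defines $Z_i$.

If $R_i$ is replaced by an independent maximally mixed state, then $Z_i$ becomes an independent Bernoulli variable with mean $d^{-2}$. Let $\mathbb E_0$ denote expectation in this reference experiment, now also averaged over the prior and the target. Data processing and the variational formula for relative entropy give
$$\lambda\,\mathbb E\big[c_i(Z_i-d^{-2})\big]\le\mathbb E I_i+\ln\mathbb E_0\,e^{\lambda c_i(Z_i-d^{-2})}.$$
The target is uniform and independent of $x_i$. For $u^2\le\nu$, it follows that
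$$\mathbb E_0\,e^{uc_i}\le1+\frac{e^{u^2/(2\nu)}-1}J\le1+\frac{u^2}{J\nu}.$$
Take $u=\lambda(Z_i-d^{-2})$ and average over $Z_i$. The logarithm above is then at most $\lambda^2/(J\nu d^2)$. Summing over $i$ and using Eq. (C3), we find
$$\frac\lambda8\le4\ln d+\frac{N\lambda^2}{J\nu d^2}.$$
With $\lambda=64\ln d$ and $J\nu\ge s/4$, this gives $N\ge sd^2/(4096\ln d)$. ∎
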